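# Bounding the strength of repeated Chvátal–Gomory cuts on random quadratic programs with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonami, Günlük and Linderoth showed that one round of Chvátal–Gomory cuts for the Boolean Quadric Polytope closes most of the McCormick gap on standard box-constrained quadratic programs. We determine how much $k$ rounds can close. Our instances have $n$ variables and bounded coefficients, and their off-diagonal entries have independent random signs and total absolute value $\Omega(n^2)$. All results hold with high probability. If the formulation has a variable for every product, the fraction of the gap left open is $\Theta(1/k)$ up to $k=\log n$, and $\Theta(1/\sqrt{k\log(n/k)})$ from there up to a small multiple of $n$. If it has variables only for the products in the objective, and these form a bipartite graph, the fraction is $\Theta(k^{-1/3})$ up to a small multiple of $n^{3/2}$. The latter statement also holds, up to factors polylogarithmic in $n$, for random graphs of constant density below one. For these graphs we prove a one-sided version of Littlewood's $4/3$ inequality.

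**Keywords** Nonconvex quadratic programming · Boolean Quadric Polytope · Chvátal–Gomory closure

**Mathematics Subject Classification** 90C20 · 90C26 · 90C57

## 1 Introduction and preliminaries

This paper concerns cutting plane bounds for the problem

$$\text{BoxQP:}\qquad z_{\rm BoxQP}:=\min\Big\{\tfrac12x^TQx+c^Tx \;\Big|\; x\in[0,1]^n\Big\},$$

with $Q$ symmetric. Let $N=\{1,\dots,n\}$, and let $G=(N,E)$ be the graph of the nonzero off-diagonal entries of $Q$.

### 1.1 The McCormick relaxation and its closures

For a graph $H$, let $P^0(H)$ be the set of points $(x,X)$ with $0\le x\le1$ and

$$\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\qquad\forall\, ij\in E(H).$$

Its integer hull is the Boolean Quadric Polytope (BQP) of $H$ [16].

A *Chvátal–Gomory (CG) cut* for a polytope is an inequality $f\le\lfloor\beta\rfloor$, where $f$ is linear with integer coefficients and $f\le\beta$ is valid. Adding all CG cuts to $P^k(H)$ gives its *closure* $P^{k+1}(H)$. For a graph $H\supseteq G$ on $N$, define

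$$z_k(H):=\min\Big\{\sum_{ij\in E}Q_{ij}X_{ij}+\tfrac12\sum_{i\in N}Q_{ii}Y_i+c^Tx \;\Big|\; (x,X)\in P^k(H),\ x_i^2\le Y_i\le x_i\ \ \forall i\Big\}.$$

Inequalities valid for BQP are valid for BoxQP [5], so $z_k(H)\le z_{\rm BoxQP}$. We call $H=G$ the *sparse formulation* and $H=K_n$ the *dense formulation*. The McCormick bound $z_{\mathcal M}$ is obtained from $z_0(G)$ by relaxing $Y_i\ge x_i^2$ to $Y_i\ge\max\{0,2x_i-1\}$.

Bonami, Günlük and Linderoth [3], extending [4], proved that the odd cycle inequalities describe $P^1(G)$. They also observed that $P^1(G)$ is a projection of $P^1(K_n)$, so that $z_1(G)=z_1(K_n)$. They measure a bound by the share of the McCormick gap that it closes. We use the share left open,

$$\rho_k(H):=\frac{z_{\rm BoxQP}-z_k(H)}{z_{\rm BoxQP}-z_{\mathcal M}}.$$

In their experiments, rank-one cuts leave about 1% of the gap on small instances and about 14% on the largest dense ones, where semidefinite programming (SDP) bounds are much better. It is natural to ask how far further rounds can improve on this.

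### 1.2 Random instances

Fix $\delta>0$. Take a graph $G$ and weights $0<w_e\le1$ with $\sum_{e\in E}w_e\ge\delta n^2$. A *random-sign instance* has $Q_e=\varepsilon_ew_e$ for $e\in E$, where the $\varepsilon_e$ are independent uniform signs. The entries $Q_{ii}$ and $c_i$ are arbitrary in $[-1,1]$.

For example, draw the off-diagonal entries independently from a bounded symmetric distribution that is nonzero with probability $p>0$. After scaling and conditioning on the absolute values, we obtain with high probability a random-sign instance on the random graph $G(n,p)$. This is our model for the randomly generated test set of [3].

Throughout, "w.h.p." means with probability tending to one as $n\to\infty$. Implied constants, and constants called $C$, depend at most on $\delta$ and $p$. Logarithms are natural and $\|\cdot\|$ is the spectral norm. We use two standard estimates [21, Sects. 4.4 and 4.6].

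- If $A$ is a symmetric $K\times K$ matrix with zero diagonal and independent mean-zero entries in $[-1,1]$ above the diagonal, then for $t>0$,
$$\Pr\big[\|A\|>C(\sqrt K+t)\big]\le4e^{-t^2}.\tag{1}$$
- If $M$ is an $m\times K$ matrix of independent uniform signs and $K\le m$, then
$$\mathbb E\,\|M^TM/m-I\|\le C\sqrt{K/m}.\tag{2}$$

### 1.3 Earlier work on repeated rounding

For max-cut, Poljak and Tuza [17] analyzed the odd cycle bound on random graphs, and Avis and Umemoto [1] analyzed $k$-gonal inequalities of fixed size on dense graphs. O'Donnell and Schramm [15] showed that semidefiniteness on small sets of variables certifies good bounds on random graphs. These results do not limit the strength of higher CG closures, whose cuts can have arbitrary support and coefficients.

Chvátal, Cook and Hartmann [7] proved a linear lower bound on the CG rank for max-cut in complete graphs. Singh and Talwar [20] showed that the max-cut gap of certain sparse graphs survives $n^{\Omega(1)}$ rounds. Our Lemma 2 follows their approach of moving a fractional point slowly toward the center.

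The largest CG rank of a polytope in $[0,1]^d$ is now known to be $\Theta(d^2)$ [8,18], and Dey et al. [9] recently studied CG rounding of eigenvector inequalities. We are not aware of earlier matching bounds for the gap of the $k$-th closure on random quadratic programs.

### 1.4 Our contribution

In Sect. 2 we give a condition under which a point survives $k$ rounds. In Sect. 3 we determine the order of $z_k(K_n)$ for all $k\le n$. In Sect. 4 we turn to the sparse formulation and find a different exponent. In Sect. 5 we deduce the following statements for random-sign instances. They hold w.h.p. for a sufficiently small constant $c_0>0$.

| Formulation | Graph $G$ | Gap left, $\rho_k$ | Range of $k\ge1$ |
|---|---|---|---|
| Dense | any | $\Theta\big(1/\sqrt{k\min\{k,\log(2n/k)\}}\big)$ | $k\le c_0n$ |
| Sparse | bipartite | $\Theta(k^{-1/3})$ | $k\le c_0n^{3/2}$ |
| Sparse | $G(n,p)$, $p<1$ fixed | $O(k^{-1/3})$ and $\Omega(k^{-1/3}\log^{-10/3}n)$ | $k\le c_0n^{3/2}/\log^{10}n$ |

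Thus the equivalence of the two formulations found in [3] for one round fails by a polynomial factor at high rank, even on typical instances. Throughout the ranges in the table, a single SDP gives a better bound than all CG cuts of rank $k$.

## 2 Points that survive many rounds of cuts

### 2.1 Correlation coordinates

For $ij\in E(H)$, let

$$y_{ij}:=1-2x_i-2x_j+4X_{ij}.$$

At an integer point, $y_{ij}=s_is_j$ with $s=2x-\mathbf 1$. Let $\mathcal Y_k(H)$ be the image of $P^k(H)$ in these coordinates.

Complementing all variables, by $x_i\mapsto1-x_i$ and $X_{ij}\mapsto1-x_i-x_j+X_{ij}$, preserves $P^0(H)$ and the integer lattice. It therefore preserves every $P^k(H)$, and it leaves $y$ unchanged. By convexity, $y\in\mathcal Y_k(H)$ if and only if

$$\pi(y):=\big(\tfrac12\mathbf 1,\ \tfrac14(\mathbf 1+y)\big)\in P^k(H).$$

In particular, $\mathcal Y_0(H)=[-1,1]^{E(H)}$. Every $\mathcal Y_k(H)$ contains $0$, because $\pi(0)$ is the average of the integer points. Define

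$$h_k(H):=\max_{y\in\mathcal Y_k(H)}\ -\sum_{e\in E}Q_ey_e,\qquad \mu_k(H):=\mathbb E\max_{y\in\mathcal Y_k(H)}\sum_{e\in E(H)}\varepsilon_ey_e,$$

where in $\mu_k(H)$ every edge of $H$ has an independent uniform sign.

**Lemma 1** *For a random-sign instance, w.h.p. the following holds for both formulations and all $0\le k\le n^{3/2}$:*

$$\tfrac14h_k(H)-O(n\log n)\ \le\ -z_k(H)\ \le\ \tfrac14\mu_k(H)+O(n^{3/2}).$$

*Proof* The objective of the relaxation equals

$$\tfrac14\sum_{e\in E}Q_ey_e+\tfrac14\sum_{e\in E}Q_e+\tfrac14\sum_{i}(2x_i-1)\sum_{j\ne i}Q_{ij}+O(n).$$

W.h.p. the second term is $O(n\log n)$, and $\|Q\|=O(\sqrt n)$ by (1). The third term is then $O(n^{3/2})$, and it vanishes at $x=\frac12\mathbf 1$. This gives the left inequality, and the right one with $h_k(H)$ in place of $\mu_k(H)$.

Put $w_e=0$ outside $E$. As a function of $w$, $\mathbb E\,h_k(H)$ is convex and even in each coordinate, so $\mathbb E\,h_k(H)\le\mu_k(H)$. Changing one sign changes $h_k(H)$ by at most 2. By the bounded differences inequality, $h_k(H)>\mu_k(H)+n\log n$ has probability at most $e^{-\log^2n}$. A union bound over $k$ completes the proof. □

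### 2.2 A survival condition

For $a\in\mathbb R^{E(H)}$, let

$$\omega(a):=\max_{s\in\{\pm1\}^n}\sum_{ij\in E(H)}a_{ij}s_is_j\ \ge 0.$$

The inequality $a\cdot y\le\omega(a)$ is valid for BQP. We next show that, up to a constant factor, $k$ rounds achieve no more than the integral inequalities of this form with right-hand side at most $k$.

**Lemma 2** *Let $k\ge1$ and $y\in[-1,1]^{E(H)}$. If $a\cdot y\le\omega(a)$ for every integral $a$ with $\omega(a)\le k$, then $e^{-4}y\in\mathcal Y_k(H)$.*

*Proof* Let $y^t=(1+4/k)^{-t}y$. We show by induction that $y^t\in\mathcal Y_t(H)$. The case $t=0$ is clear.

Let $\alpha\cdot x+a\cdot X\le\beta$ be valid for $P^t(H)$, with $\alpha$ and $a$ integral. At a point $\pi(u)$, its left-hand side equals $\nu+a\cdot u/4$ for a constant $\nu$. If $s$ attains $\omega(a)$, then $\pi((s_is_j))$ is the midpoint of two integer points. Hence

$$\nu+\omega(a)/4\le\lfloor\beta\rfloor.$$

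The cut therefore holds at $\pi(y^{t+1})$ if $a\cdot y^{t+1}\le\omega(a)$.

Otherwise $a\cdot y>\omega(a)$, so $\omega(a)>k$ by assumption. Then

$$a\cdot y^t-a\cdot y^{t+1}=\tfrac4k\,a\cdot y^{t+1}>4.$$

Since $\nu+a\cdot y^t/4\le\beta$, we get $\nu+a\cdot y^{t+1}/4<\beta-1$, and the cut holds again.

Finally, $(1+4/k)^{-k}\ge e^{-4}$, and $\mathcal Y_k(H)$ is convex and contains $0$. □

## 3 The closures of the dense formulation

In this section $H=K_n$. We view $y$ as a symmetric matrix with zero diagonal and write $y_S$ for its principal submatrix on $S\subseteq N$.

### 3.1 Locally feasible points

The first lemma is the signed form of Edwards' bound [10]. The proof by depth-first search is also known; see [12].

**Lemma 3** *If $a$ is integral, every connected component of its support has at most $2\omega(a)+1$ vertices.*

*Proof* Take a depth-first search tree of a component with $v$ vertices. The stars formed by a vertex of even depth and its children are vertex-disjoint, and the same holds for odd depth. One of the two families has at least $(v-1)/2$ edges. Each star is induced, because siblings in such a tree are not adjacent.

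Choose signs within each star of this family so that each of its edges contributes $|a_e|\ge1$. Multiply each star, and each remaining vertex, by an independent uniform sign. All other edges contribute zero in expectation, so $\omega(a)\ge(v-1)/2$. □

The second lemma uses Krivine's device [13].

**Lemma 4** *If $\|y_S\|\le\frac12$, there is a random $s\in\{\pm1\}^S$ with $\mathbb E\,s_is_j=y_{ij}$ for all distinct $i,j\in S$.*

*Proof* The spectral norm is submultiplicative under entrywise products. Hence the matrix $A=(\sin(\pi y_{ij}/2))_{i,j\in S}$ has norm at most $\sinh(\pi/4)<1$. Let $s$ be the sign vector of a centered Gaussian vector with covariance $I+A$. Then $\mathbb E\,s_is_j=\frac2\pi\arcsin A_{ij}=y_{ij}$. □

### 3.2 Clique inequalities

We now identify cuts that match these points. They are the classical clique, or gonal, inequalities [1,16], with repeated indices allowed.

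**Lemma 5** *Let $k\ge1$, $y\in\mathcal Y_k(K_n)$ and $R=I+y$. Then*

$$v^TRv\ \ge\ -\frac{\|v\|_1^2}{2k+1}\qquad\forall v\in\mathbb R^n.\tag{3}$$

*Proof* Let $K=2k+1$. For indices $i_1,\dots,i_K$ and signs $\sigma_1,\dots,\sigma_K$, let $\tau$ be the average of $\sigma_r\sigma_tR_{i_ri_t}$ over $r<t$. We claim that $\tau\ge-1/K$ on $P^k(K_n)$.

On $P^{k-1}(K_n)$ we have $\tau\ge-1/(K-2)$. For $K=3$ this follows from $|R_{ij}|\le1$. For larger $K$ it follows by induction, averaging over subsequences of length $K-2$. With $b=\sum_t\sigma_te_{i_t}$, we obtain

$$b^TRb=K+K(K-1)\tau\ \ge\ -\frac K{K-2}\ \ge\ -3.$$

At an integer point, $b^TRb=(b^Ts)^2$ is an odd square. Thus the affine function $(b^TRb-1)/8$ of $(x,X)$ is integral at all integer points of $P^0(K_n)$. Evaluating it at $x=0$, $e_i$ and $e_i+e_j$ shows that its coefficients are integers. It is at least $-\frac12$ on $P^{k-1}(K_n)$, so it is nonnegative on $P^k(K_n)$. This proves the claim.

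Given $v\neq0$, draw the indices independently with probabilities $|v_i|/\|v\|_1$, and let $\sigma_t$ be the sign of $v_{i_t}$. Then $\mathbb E\,\tau=v^TRv/\|v\|_1^2$, which gives (3). □

To obtain the correct logarithmic factor, we average (3) over a distribution of vectors that is tilted toward the objective.

**Lemma 6** *Let $m=\lfloor n/2\rfloor$, let $K$ be an integer with $2\le K\le\min\{2k+1,m/3\}$, and let $L=\min\{K,\log(m/K)\}$. Then $\mu_k(K_n)=O(n^2/\sqrt{KL})$.*

*Proof* Choose two disjoint $m$-subsets of $N$ at random. Each pair has one end in each subset with the same probability, which is at least $1/3$. It therefore suffices to fix disjoint $m$-sets $U,V$ and bound the expected maximum of

$$\langle M,R\rangle:=\sum_{i\in U,\,j\in V}M_{ij}R_{ij}.$$

Here $M$ is a matrix of independent uniform signs, and $R=I+y$ with $y\in\mathcal Y_k(K_n)$.

Fix $M$. Put $\Gamma=M^TM/m$ and $\theta=\sqrt{L/K}\le1$. Draw $i_1,\dots,i_K\in U$ and signs $\sigma_1,\dots,\sigma_K$ independently and uniformly, and write $\mathbb E_0$ for expectation over these choices. Define

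$$\alpha=\frac1K\sum_t\sigma_te_{i_t},\qquad q_j^\pm=\prod_t(1\pm\theta\sigma_tM_{i_tj})\ge0,\qquad \beta=\frac1{2m}\sum_{j\in V}(q_j^+-q_j^-)e_j.$$

By independence,

$$\mathbb E_0\,\alpha^TR\alpha=\frac1K,\qquad \mathbb E_0\,\alpha_i\beta_j=\frac{\theta M_{ij}}{m^2},$$

$$\mathbb E_0\,q_j^\pm q_l^\pm=(1+\theta^2\Gamma_{jl})^K,\qquad \mathbb E_0\,q_j^\pm q_l^\mp=(1-\theta^2\Gamma_{jl})^K.$$

Let $f(t)$ be the odd part of the polynomial $(1+\theta^2t)^K$. It follows that

$$\mathbb E_0\,\beta_j\beta_l=\frac{f(\Gamma_{jl})}{m^2},\qquad \mathbb E_0\|\beta\|_1^2\le\frac1{m^2}\sum_{j,l}e^{L|\Gamma_{jl}|}.$$

We have $|f(t)-Lt|\le|Lt|^3e^{|Lt|}$. Also $\Gamma_{jj}=1$ and $f(1)\le e^L\le m/K$.

Applying (3) to $\alpha-\beta$ gives

$$2\alpha^TR\beta\le\alpha^TR\alpha+\beta^TR\beta+\frac{2+2\|\beta\|_1^2}K.$$

Taking $\mathbb E_0$, we obtain

$$\frac{2\theta}{m^2}\langle M,R\rangle\le\frac4K+\frac L{m^2}\sum_{j\ne l}\Gamma_{jl}R_{jl}+\frac1{m^2}\sum_{j\ne l}|L\Gamma_{jl}|^3e^{L|\Gamma_{jl}|}+\frac2{Km^2}\sum_{j,l}e^{L|\Gamma_{jl}|}.\tag{4}$$

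We now maximize over $R$ and take the expectation over $M$. For $j\ne l$, $\Gamma_{jl}$ is an average of $m$ independent signs. Since $L\le\log m$, we have $\mathbb E\,e^{2L|\Gamma_{jl}|}=O(1)$ and $\mathbb E\,\Gamma_{jl}^6=O(m^{-3})$. By Cauchy–Schwarz, the third term of (4) has expectation $O(L^3m^{-3/2})=O(1/K)$. The fourth term also has expectation $O(1/K)$.

For the second term, let $S$ be a $K$-subset of $V$. Vectors supported on $S$ satisfy $\|v\|_1^2\le K\|v\|_2^2$, so (3) gives $R_S+I\succeq0$. This matrix has trace $2K$, and hence

$$\sum_{j\ne l\in S}\Gamma_{jl}R_{jl}=\operatorname{tr}\big((\Gamma_S-I)(R_S+I)\big)\le2K\|\Gamma_S-I\|.$$

Average over $S$ and use (2). The expected maximum of the second term is then $O(L\sqrt{K/m}/K)$. This is $O(1/K)$ because $L\le\log(m/K)$.

Altogether, $\mathbb E\max_R\langle M,R\rangle=O(m^2/(\theta K))=O(m^2/\sqrt{KL})$. □

**Theorem 1** *For a random-sign instance, w.h.p., simultaneously for all $1\le k\le n$,*

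$$-z_k(K_n)=\Theta\left(\frac{n^2}{\sqrt{k\min\{k,\log(2n/k)\}}}\right).$$

*Proof* The upper bound follows from Lemmas 1 and 6 with $K=\min\{2k+1,\lfloor m/3\rfloor\}$.

For the lower bound, let $A$ be the symmetric matrix with entries $\varepsilon_e$ on $E$ and zero elsewhere. There are at most $(en/K)^K$ sets of size $K$. Apply (1) to each with $t^2=3K\log(en/K)$. The total failure probability over all $K$ is $O(1/n)$, since $(en/K)^K\ge n$. We also have the trivial bound $\|A_S\|\le|S|$. Thus w.h.p., for all $K$ and all $S$ with $|S|\le K$,

$$\|A_S\|\le\lambda_K:=C\sqrt{K\min\{K,\log(2n/K)\}},\tag{5}$$

where $C$ is large enough that $\lambda_K\ge1$.

Let $K=\min\{2k+1,n\}$ and $y=-A/(2\lambda_K)$. Suppose that $a$ is integral and $\omega(a)\le k$. By Lemma 3, each component of its support has at most $K$ vertices. Since $\omega$ is additive over components, Lemma 4 gives $a\cdot y\le\omega(a)$. Lemma 2 now yields

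$$h_k(K_n)\ge\frac{e^{-4}}{2\lambda_K}\sum_{e\in E}w_e\ge\frac{e^{-4}\delta n^2}{2\lambda_K}.$$

This is $\Omega(n^{3/2})$, so the error term in Lemma 1 is negligible. □

## 4 The closures of the sparse formulation

Large clique inequalities are unavailable when $G$ has no large cliques. We first derive a weaker bound that holds on every graph. We then show that its exponent is optimal for bipartite and random graphs.

### 4.1 Cuts from small subproblems

We use two facts about closures. If $F$ is a face of a rational polytope $P$, then the closure of $F$ is the intersection of $F$ with the closure of $P$ [19, Chap. 23]. Also, by induction on $t$, inequalities valid for $P^t(G[U])$ are valid for $P^t(G)$.

The next lemma is a variant of the face arguments in [7,11].

**Lemma 7** *Let $H$ have $u$ vertices, let $f$ be affine with integer coefficients, and let $b$ and $g\ge0$ be integers. Suppose that $f\le b$ at the integer points of $P^0(H)$ and that $f\le b+g$ on $P^t(H)$. Then $f\le b$ on $P^{t+2(g+u)}(H)$.*

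*Proof* Call a face of $P^0(H)$ a *$j$-face* if it is obtained by fixing all but $j$ of the $x$ variables to binary values. For $0\le i\le g$, we show by induction on $i+j$ that

$$f\le b+g-i\quad\text{on }P^{t+2(i+j)}(H)\cap F\quad\text{for every $j$-face }F.$$

This is the assumption when $i=0$. When $j=0$, the face is a single integer point.

Otherwise let $T=t+2(i+j-1)$ and $b'=b+g-i$, and let $x_l$ be a free variable of $F$. By induction, $f\le b'+1$ on $P^T(H)\cap F$, and $f\le b'$ at those points of this set with $x_l\in\{0,1\}$.

The face $P^T(H)\cap F\cap\{f=b'+1\}$ therefore lies in $\{0<x_l<1\}$, so its closure is empty. Thus $f<b'+1$ on the compact set $P^{T+1}(H)\cap F$. One more round gives $f\le b'$. □

**Lemma 8** *For every graph $G$ on $N$ and all $1\le k\le n^{3/2}$, we have $\mu_k(G)=O(n^2k^{-1/3})$.*

*Proof* For $U\subseteq N$, let $f_U=\sum_{e\in E(G[U])}\varepsilon_ey_e$. This is an affine function of $(x,X)$ with integer coefficients. Let $K$ be a power of two with $2\le K\le n$, and put

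$$B_j=\Big\lceil2j^{3/2}\sqrt{\log(eK/j)}\,\Big\rceil.$$

Call a $K$-set $S$ *good* if $f_U\le B_{|U|}$ at all integer points, for every nonempty $U\subseteq S$. By Hoeffding's inequality, a given $S$ fails to be good with probability at most

$$\sum_{j=1}^K\binom Kj2^je^{-B_j^2/j^2}\le\sum_{j=1}^K(eK/j)^{-2j}\le\frac1K.$$

Let $S$ be good. For $j=2,4,\dots,K$ in turn, we derive $f_U\le B_j$ for all $j$-subsets $U$ of $S$. For $j=2$ no cuts are needed. For $j\ge4$, averaging over the subsets of $U$ of size $j/2$ gives

$$f_U\le\frac{4(j-1)}{j-2}B_{j/2}\le6B_{j/2}.$$

By Lemma 7, another $2(6B_{j/2}+j)$ rounds give $f_U\le B_j$. Summing over $j$, the inequality $f_S\le B_K$ holds after $CK^{3/2}$ rounds, for some constant $C\ge1$.

Suppose that $k\ge CK^{3/2}$. Average over all $K$-sets, using $f_S\le K^2$ for those that are not good. This gives

$$\mu_k(G)\le\frac{n(n-1)}{K(K-1)}(B_K+K)=O(n^2/\sqrt K).$$

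Take the largest admissible $K$. If there is none, then $k=O(1)$ and the claim is trivial. □

### 4.2 A one-sided Littlewood inequality

We say that $G$ has *Littlewood constant* at most $\Lambda$ if

$$\|a\|_{4/3}\le\Lambda\,\omega(a)\qquad\forall a\in\mathbb R^E.$$

Littlewood's $4/3$ inequality [14] states that bipartite graphs have Littlewood constant bounded by an absolute constant. This property is what limits the CG closures.

**Lemma 9** *If $G$ has Littlewood constant at most $\Lambda$, where $\Lambda\ge1$, then for $k\ge1$ the set $\mathcal Y_k(G)$ contains every $y$ with $\|y\|_\infty\le e^{-4}\Lambda^{-4/3}k^{-1/3}$.*

*Proof* If $a$ is integral and $\omega(a)\le k$, then

$$\|a\|_1\le\sum_e|a_e|^{4/3}\le\Lambda^{4/3}k^{1/3}\omega(a).$$

Hence Lemma 2 applies to $e^4y$. □

The inequality is one-sided, because $\omega(a)$ is a maximum and not a maximum absolute value. The two agree on bipartite graphs but not in general. For instance, $a=-\mathbf 1$ on a clique of size $t$ has $\omega(a)\le t/2$, which forces $\Lambda=\Omega(\sqrt t)$. For $G(n,p)$ one must therefore lose at least a factor of order $\sqrt{\log n}$.

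We show that a polylogarithmic factor suffices. The next proof combines random projection with counting, a technique used for margin bounds in [2].

**Lemma 10** *Fix $0<p<1$. W.h.p. the graph $G(n,p)$ has the following property. If $u_1,\dots,u_n$ are unit vectors with $\langle u_i,u_j\rangle=0$ for all distinct nonadjacent $i,j$, then the matrix $W=(\langle u_i,u_j\rangle^2)$ satisfies $\|W\|=O(\log^3n)$.*

*Proof* For an integer $d\ge\log_2n$, a nonempty set $S\subseteq N$ and a labeling $\xi:S\to\{\pm1\}^d$, define

$$F(S,\xi)=\big\{ij \;\big|\; i,j\in S,\ i\ne j,\ |\langle\xi_i,\xi_j\rangle|>\sqrt{6d\log n}\big\}.$$

For given $d$ and $s=|S|$, there are at most $2^{2sd}$ pairs $(S,\xi)$. A fixed set $F$ of pairs consists of edges with probability $p^{|F|}$. Put $C_1=4/\log_2(1/p)$. Since $\sum_{s,d}2^{-2sd}=o(1)$, w.h.p.

$$F(S,\xi)\subseteq E(G(n,p))\ \Longrightarrow\ |F(S,\xi)|\le C_1|S|d\qquad\text{for all }d,S,\xi.\tag{6}$$

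Assume (6), and let the $u_i$ be as in the statement. Given $0<t\le1$, put $d=\lceil60\log n/t^2\rceil$. Let $\xi_i$ list the signs of the inner products of $u_i$ with $d$ independent standard Gaussian vectors. Then

$$\mathbb E\langle\xi_i,\xi_j\rangle=\tfrac{2d}\pi\arcsin\langle u_i,u_j\rangle.$$

By Hoeffding's inequality, a deviation above $\sqrt{6d\log n}$ has probability at most $2n^{-3}$. Hence some labeling has no such deviation for any pair.

For this labeling, $F(S,\xi)$ contains no nonadjacent pair. As $60>6\pi^2$, it contains every pair in $S$ with $W_{ij}\ge t^2$. By (6), there are $O(|S|\log n/t^2)$ such pairs. Integrating over $\tau=t^2$ gives, for every $S$,

$$\mathbf 1_S^TW\mathbf 1_S\le|S|+\frac{|S|^2}n+O(|S|\log n)\int_{1/n}^1\frac{d\tau}\tau=O(|S|\log^2n).\tag{7}$$

The matrix $W$ is entrywise nonnegative, and it is positive semidefinite by the Schur product theorem. Thus $\|v\|_W=(v^TWv)^{1/2}$ is a seminorm that is monotone on nonnegative vectors.

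Let $v\ge0$ be a unit eigenvector for the largest eigenvalue of $W$. Let $S_l=\{i\mid2^{-l-1}<v_i\le2^{-l}\}$ for $0\le l\le\lceil\log_2n\rceil$. Then $v\le\frac1n\mathbf 1+\sum_l2^{-l}\mathbf 1_{S_l}$ and $\sum_l4^{-l}|S_l|\le4$. By (7) and Cauchy–Schwarz,

$$\|W\|^{1/2}=\|v\|_W\le O(\log n)\Big(1+\sum_l2^{-l}\sqrt{|S_l|}\Big)=O(\log^{3/2}n).\qquad\square$$

**Theorem 2** *For fixed $0<p<1$, w.h.p. $G(n,p)$ and all its subgraphs have Littlewood constant $O(\log^{5/2}n)$.*

*Proof* Assume the property in Lemma 10. Let $A$ be the symmetric matrix with zero diagonal given by a vector $a$ supported on the edges. Charikar and Wirth [6] proved that every symmetric $A$ with zero diagonal satisfies

$$\max\{\operatorname{tr}(AR)\mid R\succeq0,\ \operatorname{diag}R=\mathbf 1\}\le C\log n\cdot\max_{s\in\{\pm1\}^n}s^TAs.$$

By SDP duality, there is a vector $\gamma\ge0$ with

$$\operatorname{Diag}(\gamma)-A\succeq0,\qquad T:=\sum_i\gamma_i=O(\omega(a)\log n).$$

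Write this matrix as the Gram matrix of vectors $\sqrt{\gamma_i}\,u_i$, where the $u_i$ are unit vectors. If $\gamma_i=0$, choose $u_i$ orthogonal to all the others. Lemma 10 applies to these vectors.

With $g_{ij}=\sqrt{\gamma_i\gamma_j}$, we have $a_{ij}^2=g_{ij}^2W_{ij}$ for $i\ne j$. Hölder's inequality gives

$$\begin{aligned}\sum_e|a_e|^{4/3}&\le\sum_{i,j}(g_{ij}W_{ij})^{2/3}(g_{ij}^2)^{1/3}\\&\le\Big(\sum_{i,j}g_{ij}W_{ij}\Big)^{2/3}\Big(\sum_{i,j}g_{ij}^2\Big)^{1/3}\le(\|W\|\,T)^{2/3}\,T^{2/3}.\end{aligned}$$

Therefore $\|a\|_{4/3}\le\|W\|^{1/2}T=O(\omega(a)\log^{5/2}n)$. □

**Theorem 3** *For a random-sign instance, w.h.p. the following hold simultaneously for all $1\le k\le n^{3/2}$.*

1. *For any graph $G$, $\ -z_k(G)=O(n^2k^{-1/3})$.*
2. *If $G$ is bipartite, then $-z_k(G)=\Theta(n^2k^{-1/3})$.*
3. *If $G$ is a subgraph of $G(n,p)$ for a fixed $p<1$, then $-z_k(G)=\Omega(n^2k^{-1/3}\log^{-10/3}n)$.*

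*Proof* Part 1 follows from Lemmas 1 and 8. For the lower bounds, apply Lemma 9 to the point $y_e=-e^{-4}\Lambda^{-4/3}k^{-1/3}\varepsilon_e$. This gives

$$h_k(G)\ge e^{-4}\delta\,\Lambda^{-4/3}n^2k^{-1/3}.$$

Use Littlewood's inequality for part 2 and Theorem 2 for part 3. In both cases the bound dominates the error term $O(n\log n)$ of Lemma 1. □

## 5 The gap closed and a comparison with SDP bounds

Consider the basic SDP bound

$$z_{\rm SDP}:=\min\{\tfrac12\operatorname{tr}(QZ)+c^Tx\mid Z\succeq xx^T,\ Z_{ii}\le x_i\ \ \forall i\in N\}.$$

It is no stronger than the combined SDP and McCormick bound tested in [3].

**Corollary 1** *There is a constant $c_0>0$ such that, for a random-sign instance, w.h.p. the estimates in the table of Sect. 1.4 hold, and $z_k(H)<z_{\rm SDP}$ throughout the stated ranges. Moreover, w.h.p. the bounds $z_n(K_n)$ and $z_{\lfloor n^{3/2}\rfloor}(G)$ are within a constant factor of $z_{\rm BoxQP}$.*

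*Proof* The SDP constraints imply $0\le x\le1$, $Z\succeq0$ and $\operatorname{tr}Z\le n$. By (1), w.h.p.

$$-z_{\rm BoxQP}\le-z_{\rm SDP}\le\tfrac n2\|Q\|+n=O(n^{3/2}).$$

Conversely, take $K=n$ in (5) and $y=-A/(2\lambda_n)$. By Lemma 4, $\pi(y)$ is a convex combination of integer points. The average objective value of these points is $-\Omega(n^{3/2})$. Hence $z_{\rm BoxQP}=-\Theta(n^{3/2})$.

Since $h_0(G)=\sum_ew_e$ and $z_{\mathcal M}=z_0(G)-O(n)$, Lemma 1 gives $z_{\rm BoxQP}-z_{\mathcal M}=\Theta(n^2)$.

For small enough $c_0$, Theorems 1 and 3 give $-z_k(H)\ge-2z_{\rm SDP}$ in each of the three ranges. There we have $z_k(H)<z_{\rm SDP}$ and $\rho_k(H)=\Theta(-z_k(H)/n^2)$, which gives the table. The last claim follows from the upper bounds in the same theorems. □

## 6 Conclusions

We have bounded what repeated CG cuts can add to the rank-one cuts of [3] on random-sign instances. In the dense formulation, leaving a small constant fraction $\eta$ of the McCormick gap takes $\Theta(1/\eta)$ rounds, and reaching the order of magnitude of the optimum takes $\Theta(n)$ rounds. In the sparse formulation, the latter takes $\Theta(n^{3/2})$ rounds on bipartite graphs, and the same number up to logarithmic factors on random graphs of constant density below one.

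The estimates are asymptotic, and we have not optimized their constants. Two questions remain open: the exact logarithmic factor for $G(n,p)$, and whether the same rates hold for split cuts, to which Lemma 2 does not apply.

## References

1. Avis, D., Umemoto, J.: Stronger linear programming relaxations of max-cut. Math. Program. **97**, 451–469 (2003)
2. Ben-David, S., Eiron, N., Simon, H.U.: Limitations of learning via embeddings in Euclidean half spaces. J. Mach. Learn. Res. **3**, 441–461 (2002)
3. Bonami, P., Günlük, O., Linderoth, J.: Globally solving nonconvex quadratic programming problems with box constraints via integer programming methods. Math. Program. Comput. **10**, 333–382 (2018)
4. Boros, E., Crama, Y., Hammer, P.L.: Chvátal cuts and odd cycle inequalities in quadratic 0–1 optimization. SIAM J. Discrete Math. **5**, 163–177 (1992)
5. Burer, S., Letchford, A.N.: On nonconvex quadratic programming with box constraints. SIAM J. Optim. **20**, 1073–1089 (2009)
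6. Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: FOCS 2004, pp. 54–60 (2004)
7. Chvátal, V., Cook, W., Hartmann, M.: On cutting-plane proofs in combinatorial optimization. Linear Algebra Appl. **114/115**, 455–499 (1989)
8. Del Pia, A.: A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210 (2026)
9. Dey, S.S., Jiang, N., Kazachkov, A., Lodi, A., Muñoz, G.: Chvátal–Gomory rounding of eigenvector inequalities for QCQPs. arXiv:2604.00932 (2026)
10. Edwards, C.S.: Some extremal properties of bipartite subgraphs. Can. J. Math. **25**, 475–485 (1973)
11. Eisenbrand, F., Schulz, A.S.: Bounds on the Chvátal rank of polytopes in the 0/1-cube. Combinatorica **23**, 245–261 (2003)
12. Gutin, G., Yeo, A.: Lower bounds for maximum weighted cut. SIAM J. Discrete Math. **37** (2023)
13. Krivine, J.-L.: Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math. **31**, 16–30 (1979)
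14. Littlewood, J.E.: On bounded bilinear forms in an infinite number of variables. Q. J. Math. **1**, 164–174 (1930)
15. O'Donnell, R., Schramm, T.: Sherali–Adams strikes back. In: 34th Computational Complexity Conference (2019)
16. Padberg, M.: The Boolean quadric polytope: some characteristics, facets and relatives. Math. Program. **45**, 139–172 (1989)
17. Poljak, S., Tuza, Z.: The expected relative error of the polyhedral approximation of the max-cut problem. Oper. Res. Lett. **16**, 191–198 (1994)
18. Rothvoß, T., Sanità, L.: 0/1 polytopes with quadratic Chvátal rank. Oper. Res. **65**, 212–220 (2017)
19. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
20. Singh, M., Talwar, K.: Improving integrality gaps via Chvátal–Gomory rounding. In: APPROX 2010, pp. 366–379. Springer (2010)
21. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
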